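# Plan with the Average, Compete with the Optimum: Tight Regret Exponents for Information Bonuses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large language model (LLM) that is aligned with a posterior predicts by Bayesian model averaging. The RAFA agent of Liu et al. (2023) plans in the averaged model, and explores by adding the square root of the information gain to the reward. We ask how much this design loses against the Bayes-optimal agent under an arbitrary finite prior. Let $R$ bound the Bayes-optimal regret over $T$ episodes. Up to logarithmic and horizon factors, the square-root bonus has worst-case regret $\min\{T,R^{1/2}T^{3/4}\}$, even with its best fixed multiplier. The best function of the information gain has worst-case regret $(RT)^{1/2}$. We then weight each hypothesis by how atypical its optimal value is, which lowers the regret to $R+(RT)^{1/3}$ with the same planner and no structural assumption. Under the randomized exponential time hypothesis, no polynomial-time agent improves this cube-root law by a power of $T$.

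## 1 Introduction

Liu et al. (2023) formulate the task of an LLM agent as a Bayesian adaptive Markov decision process (MDP). Their agent, RAFA, does not solve that MDP. It freezes the memory buffer, uses the resulting one-step predictions as an ordinary model, and plans in this model. The variant in their Section 5.4.1 accounts for future learning through a bonus proportional to $\sqrt I$, where $I$ is the information gain of one state-action pair.

The prior of such an agent comes from pretraining, so it may correlate states and actions in any way. A natural benchmark is therefore the Bayes-optimal regret $R^\star$ of that same prior. We study the following question.

> *How close to $R^\star$ can planning in the averaged model with a one-step information bonus get? Could a more elaborate, but still efficient, reasoning routine get closer?*

We answer both parts for episodic MDPs.

**(a)** We find the regret exponents of every bonus $\beta I^\alpha$ with $0<\alpha\le1$. The square root can suffer nearly linear regret when $R^\star\le\sqrt T$. No monotone function of $I$ beats the linear bonus in the worst case.

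**(b)** We give a value-weighted bonus with regret $\tilde O(R^\star+(R^\star T)^{1/3}+1)$ for every finite prior. For example, bounded Bayes-optimal regret yields regret $\tilde O(T^{1/3})$.

**(c)** We prove a matching conditional lower bound for all polynomial-time agents, throughout the range $1\le R^\star\le\sqrt T$.

| Agents | Best worst-case regret given $R^\star\le R$ | Theorems |
|---|---|---|
| Bonus $\beta\sqrt I$, fixed $\beta$ | $\min\{T,\ R^{1/2}T^{3/4}\}$ | 4.1 |
| Any nondecreasing function of $I$ | $(RT)^{1/2}$ | 4.1, 4.2 |
| Any polynomial-time agent | $R+(RT)^{1/3}$ | 4.4, 4.5 |

*Table 1: Rates for $1\le R\le T$, omitting logarithmic and horizon factors. The last lower bound is conditional and holds up to a factor $T^\epsilon$.*

### 1.1 Literature

**Planning with a Bonus.** Kolter and Ng (2009) and Sorg et al. (2010) add count and variance bonuses to the mean MDP and prove sample complexity bounds. Square roots of information serve as confidence widths in Lu and Van Roy (2019) and Kandemir and Çelikok (2026). The closest algorithm to ours is regularized information-directed sampling (Hao and Lattimore, 2022), which adds a linear information bonus to the mean MDP. Its analysis assumes a prior that is independent across layers and bounds regret through the information ratio. We allow arbitrary correlations and compare with $R^\star$. Theorem 4.2 shows that a linear bonus cannot attain our rate.

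**Regret and Information.** Our choice of multiplier minimizes a ratio of regret to information, an idea from Russo and Van Roy (2018). The decision-estimation coefficient (Foster et al., 2021, 2023) relates similar tradeoffs to the minimax regret of a model class, through an optimization over distributions of policies. Lemma A.3 adapts their technique of running an agent on a reference model. Zhang (2022) also reweights a posterior by optimal values, for the purpose of optimistic sampling.

**Computational Hardness.** Kane et al. (2023) and Brukhim et al. (2025) prove hardness of learning for succinctly described problems. Our lower bound holds when all states, actions and hypotheses are listed. It starts from the free games of Aaronson et al. (2014).

### 1.2 Notations

We write $h^2(p,q)=\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$ for the squared Hellinger distance. Recall that $h$ is a metric, and that $h^2$ is jointly convex, obeys data processing, and is at most the Kullback–Leibler (KL) divergence. Constants in $O$ and $\Omega$ are absolute, except in Appendix A.5, where they may depend on $\epsilon$.

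## 2 Bridging Model Averaging and Bayes-Optimal Control

**Interaction Protocol.** A parameter $\theta^\star$ is drawn from a known prior $\mu_0$ on $N\ge2$ hypotheses. There are $T\ge2$ episodes of $U$ steps, each starting from a known state distribution $\rho$. At a state-action pair $x$, the next state and reward $\xi_x$ are drawn from $P_{\theta^\star}(x)$. States, actions and rewards range over finite sets, and rewards lie in $[0,1/U]$. Put $\ell=\log(2NT)$.

In episode $t=0,\dots,T-1$, the agent uses its memory buffer $\mathcal D_t$ to choose a policy $\pi_t$. A policy maps histories within an episode to actions. A randomized agent is a mixture of deterministic ones. The resets match the experiments of Liu et al. (2023), whereas their theory concerns a single discounted trajectory.

**Sample Efficiency.** Let $V_\theta^\pi\in[0,1]$ be the expected return of $\pi$ under $\theta$, and let $V_\theta^\star=\max_\pi V_\theta^\pi$. The Bayesian regret is
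$$\mathfrak R(T)=\mathbb E\sum_{t<T}\bigl(V^\star_{\theta^\star}-V^{\pi_t}_{\theta^\star}\bigr).$$
We write $R^\star(\mu)$ for its minimum over all agents under the prior $\mu$, and $R^\star=R^\star(\mu_0)$.

**Role of LLM.** Let $\mu_t$ be the posterior given $\mathcal D_t$. An LLM with posterior alignment returns the averaged model
$$\bar P_t(x)=\mathbb E_{\mu_t}P_\theta(x).$$
The information gain at $x$ is $I_t(x)=\mathbb E_{\mu_t}\mathrm{KL}(P_\theta(x)\,\|\,\bar P_t(x))$. To *plan with a bonus $b$* is to maximize $\mathbb E\sum_{u=1}^U(r_u+b(x_u))$ in the MDP $\bar P_t$, which value iteration does exactly.

## 3 Algorithm

Information gain weights hypotheses by probability alone. However, an improbable hypothesis with a high optimal value may be responsible for most of the regret. To account for this, define
$$v_t=\mathbb E_{\mu_t}V_\theta^\star,\qquad W_t=\mathbb E_{\mu_t}|V_\theta^\star-v_t|+\frac1T,\qquad w_t(\theta)=1+\frac{|V_\theta^\star-v_t|}{W_t}.\tag{1}$$
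The *value-weighted information* is
$$\Gamma_t(x)=\mathbb E_{\mu_t}\bigl[w_t(\theta)\,h^2(P_\theta(x),\bar P_t(x))\bigr].$$

**Algorithm 1 (Planning with value-weighted information).** In each episode $t$:

1. Compute $\bar P_t$, $v_t$ and $\Gamma_t$.
2. For $\lambda=1,2,4,\dots$, plan with the bonus $\lambda\Gamma_t$. Stop at the first $\lambda=\lambda_t$ for which the planned value, including the bonus, is at least $v_t-\lambda/T$.
3. Execute the resulting policy and add the trajectory to the memory buffer.

Step 2 stops once $\lambda\ge T$, so it calls the planner $O(\log T)$ times. The algorithm does not need to know $R^\star$. Its running time is polynomial in $T$, $U$ and the size of the tables for $\rho$, $\mu_0$ and $\{P_\theta\}$. To keep the arithmetic rational, one may replace $(\sqrt p-\sqrt q)^2$ by $(p-q)^2/(p+q)$. This changes $\Gamma_t$ by a factor of at most two and affects only constants below.

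## 4 Theoretical Analysis

Section 4.1 treats functions of the information gain. Section 4.2 bounds the regret of Algorithm 1, and Section 4.3 shows that its exponents are optimal in polynomial time.

### 4.1 Regret of Information-Gain Bonuses

**Theorem 4.1 (Power Bonuses).** Let $0<\alpha\le1$ and $1\le R\le T$. Consider the agent that plans with the bonus $\beta I_t^\alpha$ in every episode.

(i) If $\beta=160U\sqrt{RT^\alpha}$, then every prior with $R^\star\le R$ satisfies
$$\mathfrak R(T)=O\bigl(U^3\ell^2\sqrt R\,T^{1-\alpha/2}\bigr).$$

(ii) There is a prior with $U=2$, $N=8T$ and $R^\star\le R$ on which every $\beta\ge0$ gives
$$\mathfrak R(T)=\Omega\bigl(\min\{T,\sqrt R\,T^{1-\alpha/2}\}/\log T\bigr).$$

*Proof.* See Appendix A.2. ∎

The best power is thus $\alpha=1$. Adaptive tuning cannot improve on it.

**Theorem 4.2 (Monotone Bonuses).** For $1\le R\le T$, there is a prior with $U=1$, $N\le2T+1$ and $R^\star\le R$ such that planning with bonuses $\varphi_t(I_t)$ gives $\mathfrak R(T)=\Omega(\sqrt{RT})$. Here each $\varphi_t$ is any nondecreasing function, which may depend on the prior and on $\mathcal D_t$.

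*Proof.* See Appendix A.3. ∎

**Remark 4.3.** For their square-root bonus, Liu et al. (2023) state a $\sqrt T$ bound governed by the posterior entropy reduction, under a regularity assumption on the information gain. That bound fails as stated. Take one state, one action paying $1/2$, and one action whose fixed payoff is $1$ with prior probability $q$ and $0$ otherwise. For small $q$, the second action is never tried. The posterior never moves, so regularity holds along the run and the entropy reduction is zero. Yet the regret is linear in $T$. The optimism step of their proof averages over $\theta^\star$ while holding fixed the optimal policy, which depends on $\theta^\star$.

### 4.2 Regret Bound of Algorithm 1

**Theorem 4.4 (Cube-Root Law).** For every prior on $N$ hypotheses, Algorithm 1 satisfies
$$\mathfrak R(T)=O\Bigl(U^2\log(2NT)\log T\cdot\bigl(R^\star+(R^\star T)^{1/3}+U\bigr)\Bigr).$$

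*Proof.* See Appendix A.4. ∎

Since $(R^\star T)^{1/3}\le R^\star+\sqrt T$, Algorithm 1 inherits every Bayesian regret bound of order at least $\sqrt T$ that any agent enjoys, up to logarithmic and horizon factors. When $R^\star$ is polynomially smaller than $\sqrt T$, so is the cube-root term.

The cube root arises as follows. Suppose that every policy pays at least $\lambda$ per unit of weighted information, plus $\lambda/T$ per episode. We show that an agent must discredit hypotheses of weighted mass $\Omega(\min\{1,\lambda^2/T\})$ before it can substantially lower its regret rate. Hence even the Bayes-optimal agent pays $\Omega(\min\{\lambda,\lambda^3/T\})$.

### 4.3 Computational Optimality

The randomized exponential time hypothesis (rETH) asserts that bounded-error algorithms for 3SAT instances of size $n$ need time $2^{\Omega(n)}$. Let $L$ be the bit length of the tables for $\rho$, $\mu_0$ and $\{P_\theta\}$.

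**Theorem 4.5 (Matching Hardness).** Assume rETH, and fix $\zeta\in[0,1/2]$ and $\epsilon>0$. No randomized agent running in time $\mathrm{poly}(L,T)$ achieves
$$\mathfrak R(T)\le T^{(1+\zeta)/3-\epsilon}$$
on all instances with $U=1$, $R^\star\le T^\zeta$, $\log L\le T^\epsilon$ and $T$ sufficiently large.

*Proof.* See Appendix A.5. ∎

Because $\epsilon$ is arbitrary, extra factors polylogarithmic in $L$ do not evade this bound. It covers every polynomial-time reasoning routine, including tree search with imagined posterior updates.

## 5 Conclusions

Planning in the averaged model attains the best regret exponents available in polynomial time, assuming rETH. To do so, RAFA's bonus should be made linear in the information and weighted by optimal values. Our results require resets and a finite prior, and we have not optimized the dependence on $U$ or the logarithmic factors.

## References

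- Aaronson, Impagliazzo and Moshkovitz (2014). AM with multiple Merlins. arXiv:1401.6848.
- Alon, Fernandez de la Vega, Kannan and Karpinski (2003). Random sampling and approximation of MAX-CSPs. *JCSS*.
- Barak, Hardt, Holenstein and Steurer (2011). Subsampling mathematical relaxations and average-case complexity. *SODA*.
- Brukhim, Pacchiano, Dudík and Schapire (2025). On the hardness of bandit learning. arXiv:2506.14746.
- Foster, Golowich and Han (2023). Tight guarantees for interactive decision making with the decision-estimation coefficient. arXiv:2301.08215.
- Foster, Han, Qian and Rakhlin (2024). Online estimation via offline estimation. arXiv:2404.10122.
- Foster, Kakade, Qian and Rakhlin (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
- Hao and Lattimore (2022). Regret bounds for information-directed reinforcement learning. arXiv:2206.04640.
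- Jayram (2009). Hellinger strikes back. *APPROX-RANDOM*.
- Kandemir and Çelikok (2026). What information buys in active inference. arXiv:2610.19046.
- Kane, Liu, Lovett, Mahajan, Szepesvári and Weisz (2023). Exponential hardness of reinforcement learning with linear function approximation. arXiv:2302.12940.
- Kolter and Ng (2009). Near-Bayesian exploration in polynomial time. *ICML*.
- Liu, Hu, Zhang, Guo, Ke, Liu and Wang (2023). Reason for future, act for now. arXiv:2309.17382.
- Lu and Van Roy (2019). Information-theoretic confidence bounds for reinforcement learning. *NeurIPS*.
- Russo and Van Roy (2018). Learning to optimize via information-directed sampling. *Operations Research*.
- Sorg, Singh and Lewis (2010). Variance-based rewards for approximate Bayesian reinforcement learning. *UAI*.
- Walker (2004). New approaches to Bayesian consistency. *Annals of Statistics*.
- Yang and Barron (1998). An asymptotic property of model selection criteria. *IEEE Trans. Inf. Theory*.
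- Zhang (2022). Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM J. Math. Data Sci.*

## Appendix A. Main Proofs

### A.1 Three Lemmas

Fix a belief $\mu$ and a weight $w\ge1$ with $\mathbb E_\mu w\le2$. Both $w\equiv1$ and the weight in (1) qualify. For a set $F$ of hypotheses, put $|F|_w=\mathbb E_\mu[w\mathbf 1_F]$. The *discredited set* of another belief $\mu'$ is $\{\theta:\mu'(\theta)<\mu(\theta)/4\}$.

Let $P_\theta^\pi$ and $\bar P^\pi$ be the trajectory laws of $\pi$ in the MDPs $P_\theta$ and $\bar P=\mathbb E_\mu P_\theta$. Let $\bar V^\pi$ be the expected return under $\bar P^\pi$. The mixture $P_\mu^\pi=\mathbb E_\mu P_\theta^\pi$ generally differs from $\bar P^\pi$. Define
$$\Delta_\theta(\pi)=V_\theta^\star-V_\theta^\pi,\qquad \Delta(\pi)=\mathbb E_\mu\Delta_\theta(\pi),$$
$$d_\theta(\pi)=h(P_\theta^\pi,P_\mu^\pi),\qquad J(\pi)=\mathbb E_\mu[w\,d_\theta(\pi)^2],$$
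$$\Gamma(x)=\mathbb E_\mu[w\,h^2(P_\theta(x),\bar P(x))],\qquad B(\pi)=\mathbb E_{\bar P^\pi}\sum_u\Gamma(x_u).$$
A subscript $t$ indicates that $\mu=\mu_t$. The following lemmas are proved in Appendix B.

**Lemma A.1 (Hellinger Inequalities).**

(i) For any $f$, $|\mathbb E_pf-\mathbb E_qf|\le h(p,q)(\|f\|_{L^2(p)}+\|f\|_{L^2(q)})$. For $f$ with values in $[0,1]$, the left side is at most $h(p,q)$.

(ii) Let $\mathbb P,\mathbb Q$ be laws of a finite sequence. Let $h_i$ be the Hellinger distance between their conditional laws for entry $i$ given the past. Then
$$\tfrac14\max_i\mathbb E_{\mathbb Q}h_i^2\le h^2(\mathbb P,\mathbb Q)\le10\,\mathbb E_{\mathbb Q}\sum_ih_i^2.$$

(iii) Let an observation have law $\mathbb P_\theta$ under $\theta$. Let $\mathbb P=\mathbb E_\mu\mathbb P_\theta$, and let $F$ be the discredited set of the posterior. For every law $\mathbb Q$,
$$\tfrac14\mathbb E_{\mathbb P}|F|_w\le\mathbb E_\mu[w\,h^2(\mathbb P_\theta,\mathbb P)]\le6\,\mathbb E_\mu[w\,h^2(\mathbb P_\theta,\mathbb Q)].$$

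The upper bound in (ii) is known; see Jayram (2009) and Foster et al. (2024).

**Lemma A.2 (Model Averaging Is Accurate to Second Order).** For every $\pi$,
$$J(\pi)\le60B(\pi),\qquad B(\pi)\le168U^2J(\pi),\qquad|\mathbb E_\mu V_\theta^\pi-\bar V^\pi|\le40UB(\pi).$$

The last bound is linear in $B$, which is what permits regret below $\sqrt T$.

**Lemma A.3 (Cost of Discrediting Hypotheses).** Let $\lambda,\varepsilon,\kappa>0$. Suppose that every $\pi$ satisfies

1. $\Delta(\pi)\ge\lambda J(\pi)+\varepsilon$, and
2. $\mathbb E_\mu[\mathbf 1_F\Delta_\theta(\pi)]\le\Delta(\pi)/2$ whenever $|F|_w\le\kappa$.

Then $R^\star(\mu)\ge\min\{\lambda\kappa,\varepsilon T\}/7680$.

Finally, let $R_\theta\in[0,T]$ be the regret under $\theta$ of a Bayes-optimal agent for $\mu_0$. Running this agent afresh under the prior $\mu_t$ shows that
$$R^\star(\mu_t)\le\mathbb E[R_{\theta^\star}\mid\mathcal D_t],\qquad\text{where }\mathbb ER_{\theta^\star}=R^\star.\tag{2}$$

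### A.2 Proof of Theorem 4.1

**Upper Bound.** Take $w\equiv1$. For $\lambda>0$, put $\varepsilon=\min_\pi\{\Delta(\pi)-\lambda J(\pi)\}$. If $\varepsilon>0$, then Lemma A.3 applies with $\kappa=\varepsilon/2$, because $\Delta_\theta\le1$. Hence
$$\min_\pi\{\Delta(\pi)-\lambda J(\pi)\}\le O\bigl(R^\star(\mu)(1/\lambda+1/T)\bigr).\tag{3}$$

Let $G_t(\pi)=\mathbb E_{\bar P_t^\pi}\sum_uI_t(x_u)^\alpha$. Since $I_t\ge\Gamma_t$ and $\Gamma_t\le2$, we have $G_t\ge B_t/2$. Lemma A.2 and $\beta\ge160U$ give
$$v_t-\bar V_t^\pi-\beta G_t(\pi)\le\Delta_t(\pi)-\tfrac\beta4B_t(\pi)\le\Delta_t(\pi)-\tfrac\beta{240}J_t(\pi).$$
The policy $\pi_t$ minimizes the left side. Using (3), (2) and Lemma A.2 again,
$$\mathfrak R(T)\le O(R^\star T/\beta+R^\star)+\beta\,\mathbb E\sum_tG_t(\pi_t)+40U\,\mathbb E\sum_tB_t(\pi_t).\tag{4}$$
The chain rule for mutual information gives $\mathbb E\sum_tJ_t(\pi_t)\le\log N$. Thus $\mathbb E\sum_tB_t(\pi_t)\le168U^2\ell$.

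If $p\le Kq$, then $\mathrm{KL}(p\|q)\le(2+\log K)h^2(p,q)$ (Yang and Barron, 1998). We have $P_\theta\le\bar P_t/\mu_t(\theta)$, so this applies with $K=(NT)^2$ whenever $\mu_t(\theta)\ge(NT)^{-2}$. Each remaining hypothesis contributes at most $\mu_t(\theta)\log(1/\mu_t(\theta))\le1/(NT)$ to $I_t$. Therefore
$$I_t\le3\ell\,\Gamma_t+1/T.$$
Jensen's inequality over the $UT$ steps now gives
$$\mathbb E\sum_tG_t(\pi_t)\le(UT)^{1-\alpha}\bigl(O(U^2\ell^2)\bigr)^\alpha=O(U^2\ell^2T^{1-\alpha}).$$
Substituting into (4) and using $R\le\sqrt{RT}$ proves (i).

**Lower Bound.** By decreasing $R$, we may assume $R\le T^\alpha$. Set
$$M=4T,\quad n=2\sqrt{RT^\alpha},\quad p=R/n,\quad\beta_0=\frac n{8\log M},\quad g=\beta_0M^{-\alpha}.$$
Then $n\ge2$, $p\le1/2$ and $g\le1/4$. A hypothesis consists of a mode, which is *hard* with probability $p$ and *easy* otherwise, and an independent uniform index $i\in[M]$. Only the first step is rewarded:

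- The action *safe* pays $1/4$, and the action *ask* pays $0$.
- Arm $j\in[M]$ pays $\frac12\mathbf 1\{j=i\}$ in the hard mode and $\frac14-g\mathbf 1\{j\ne i\}$ in the easy mode.

The second state always reveals the mode. In the hard mode, *ask* leads with probability $1/n$ to a special state whose next transition reveals $i$. All other second steps are uninformative.

Consider an agent that plays *safe* first and continues to do so in the easy mode. In the hard mode, it asks until it learns $i$ and then pulls arm $i$. This shows $R^\star\le p(1/4+n/2)\le R$.

Suppose $\beta\le\beta_0$. In the hard mode, after the first episode, the planned value of *ask* is at most $\beta\log M/n\le1/8$. Hence it is never chosen again. With conditional probability at least $1-1/n-T/M\ge1/4$, the agent neither observes $i$ nor pulls arm $i$. Each episode then costs at least $1/4$, so $\mathfrak R(T)\ge pT/16$.

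Suppose $\beta>\beta_0$. In the easy mode, after the first episode and until arm $i$ is pulled, each untried arm has information gain at least $1/M$. Its planned value therefore exceeds $1/4$, while that of every other action is at most $1/4$. The agent keeps trying new arms, and with conditional probability at least $3/4$ it never finds $i$. So $\mathfrak R(T)\ge\frac38(T-1)g$.

Both bounds are $\Omega(\sqrt R\,T^{1-\alpha/2}/\log T)$. ∎

### A.3 Proof of Theorem 4.2

Let $n=\lfloor R\rfloor$ and $m=\lceil\sqrt{nT}\rceil$. There is a safe arm paying $1/2$, together with $n$ prize arms and $m$ decoy arms. Under the null hypothesis, all prizes and decoys pay $0$. Each of these arms also has its own hypothesis, which raises its payoff alone to $1$ for a prize or to $1/2$ for a decoy.

Give prior weight $1$ to each prize hypothesis, $3$ to each decoy hypothesis, and $3m$ to the null. The total weight is at most $7m$. Trying every prize once and then playing the best known arm shows $R^\star\le n$.

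Fix the agent's random seed and consider its run under the null. An untried decoy pays off with posterior probability at most $1/2$, and three times that of an untried prize. It therefore has a strictly larger mean, and no smaller information gain, than every prize arm. Thus no prize is tried before all decoys have been tried.

If this run tries all decoys, its regret is at least $m/2$, and the null has probability at least $3/7$. Otherwise the run is the same under every prize hypothesis. These have total probability at least $n/(7m)$, and each gives regret at least $T/2$. Hence
$$\mathfrak R(T)\ge\min\{3m/14,\ nT/(14m)\}\ge\sqrt{nT}/28.\qquad∎$$

### A.4 Proof of Theorem 4.4

We use the weight in (1).

**Step 1: Some policy buys information cheaply.** Dropping the subscript $t$, we claim that
$$\lambda:=\min_\pi\frac{\Delta(\pi)}{J(\pi)+1/T}=O\bigl(1+R^\star(\mu)+(R^\star(\mu)T)^{1/3}\bigr).\tag{5}$$
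Assume $\lambda\ge1$. We apply Lemma A.3 with
$$\varepsilon=\lambda/T,\qquad\kappa=\min\{1,\lambda^2/T\}/100.$$
Its first condition holds by definition. For the second, fix $\pi$ and omit it from the notation.

Lemma A.1(i) gives $|V_\theta^\pi-\mathbb E_\mu V_\theta^\pi|\le d_\theta$. Consequently,
$$v-V_\theta^\star\le v-V_\theta^\pi\le\Delta+d_\theta.$$
Since $v-V_\theta^\star$ has mean zero and $1/T\le\Delta$,
$$W=2\,\mathbb E_\mu(v-V_\theta^\star)_++1/T\le3\Delta+2\sqrt J.$$
It follows that
$$\Delta_\theta\le\Delta+|V_\theta^\star-v|+d_\theta=\Delta+(w(\theta)-1)W+d_\theta\le w(\theta)(3\Delta+2\sqrt J)+d_\theta.$$
If $|F|_w\le\kappa$, the Cauchy–Schwarz inequality gives
$$\mathbb E_\mu[\mathbf 1_F\Delta_\theta]\le3\kappa\Delta+3\sqrt{\kappa J}.$$
Moreover, $\Delta\ge\lambda(J+1/T)\ge2\lambda\sqrt{J/T}$, so $\sqrt{\kappa J}\le\Delta/20$. The second condition follows. Lemma A.3 yields $R^\star(\mu)=\Omega(\min\{\lambda,\lambda^3/T\})$, which proves (5).

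**Step 2: The planner finds such a policy.** Put $\Lambda(R)=U+R+(RT)^{1/3}$. By Lemma A.2, the minimizer in (5) satisfies
$$v_t-\bar V_t^\pi\le(60\lambda+40U)\bigl(B_t(\pi)+1/T\bigr).$$
The stopping test of Algorithm 1 thus accepts every multiplier that is at least $60\lambda+40U$. Hence $\lambda_t=O(\Lambda(R^\star(\mu_t)))$. The same test and Lemma A.2 give
$$\Delta_t(\pi_t)\le(\lambda_t+40U)\bigl(B_t(\pi_t)+1/T\bigr)\le O(U^2)\,\Lambda(R^\star(\mu_t))\bigl(J_t(\pi_t)+1/T\bigr).\tag{6}$$

**Step 3: The total weighted information is small.** Let $\Sigma=\sum_{t<T}J_t(\pi_t)$. We claim that
$$\mathbb E\exp\bigl(\Sigma/(22\ell)\bigr)\le4\sqrt T.\tag{7}$$
The weights change over time, so the entropy chain rule does not apply. We instead use fractional powers of the posterior, in the spirit of Walker (2004). Let $\eta=1/\ell\le1/2$, and define
$$\Psi_t=\sum_\theta\mu_t(\theta)^{1-\eta},\qquad\Phi_t=\min_{z\in[0,1]}\sum_\theta\bigl(|V_\theta^\star-z|+1/T\bigr)\mu_t(\theta)^{1-\eta}.$$
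Hölder's inequality, with $z=v_t$ in the second sum, gives
$$1\le\Psi_t\le N^\eta\le e,\qquad1/T\le\Phi_t\le W_t^{1-\eta}(2N)^\eta\le eW_t\le2e.$$

Let $z_t$ attain the minimum. Let $\psi_t$ and $\phi_t$ be the probability vectors proportional to the summands of $\Psi_t$ and $\Phi_t$. Since $|z_t-v_t|\le\mathbb E_{\mu_t}|V_\theta^\star-z_t|\le\Phi_t\le eW_t$, we have
$$w_t(\theta)\le1+e+e|V_\theta^\star-z_t|/\Phi_t.$$
Together with $\mu_t\le\mu_t^{1-\eta}$, this gives $w_t\mu_t\le11(\psi_t+\phi_t)$. Therefore
$$J_t(\pi_t)\le11(X_t+X_t'),\qquad X_t=\mathbb E_{\psi_t}d_\theta(\pi_t)^2,\quad X_t'=\mathbb E_{\phi_t}d_\theta(\pi_t)^2.$$

By Bayes' rule and the inequality $p^{1-\eta}q^\eta\le(1-2\eta)p+2\eta\sqrt{pq}$,
$$\mathbb E[\mu_{t+1}(\theta)^{1-\eta}\mid\mathcal D_t]\le\mu_t(\theta)^{1-\eta}\bigl(1-\eta\,d_\theta(\pi_t)^2\bigr).$$
Summing over $\theta$, and using $z_t$ as a candidate in $\Phi_{t+1}$, we obtain
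$$\mathbb E[\Psi_{t+1}\mid\mathcal D_t]\le\Psi_te^{-\eta X_t},\qquad\mathbb E[\Phi_{t+1}\mid\mathcal D_t]\le\Phi_te^{-\eta X_t'}.$$
Iterating and using the ranges of the two potentials gives $\mathbb Ee^{\eta\sum X_t}\le e$ and $\mathbb Ee^{\eta\sum X_t'}\le2eT$. The Cauchy–Schwarz inequality proves (7).

**Step 4: Summation.** Let $\bar R=\max\{R^\star,1/T\}$ and $Y=1+R_{\theta^\star}/\bar R$. Then $\mathbb EY\le2$ and $Y\le2T^2$. Since $\Lambda(R)\le\Lambda(\bar R)(1+R/\bar R)$, inequality (2) gives
$$\Lambda(R^\star(\mu_t))\le\Lambda(\bar R)\,\mathbb E[Y\mid\mathcal D_t].$$
As $J_t(\pi_t)$ is determined by $\mathcal D_t$, summing (6) yields
$$\mathfrak R(T)\le O(U^2)\,\Lambda(\bar R)\,\mathbb E[Y(\Sigma+1)].$$
For $s=55\ell\log T$, inequality (7) gives $\mathbb E(\Sigma-s)_+\le88\ell/T^2$. Thus $\mathbb E[Y\Sigma]\le2s+176\ell$. Finally, $\Lambda(\bar R)\le\Lambda(R^\star)+2$, which completes the proof. ∎

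### A.5 Proof of Theorem 4.5

In a *free game* $G$, two players receive independent uniform questions and answer without communicating. A table specifies which pairs of answers are accepted for each pair of questions. The value $\omega(G)$ is the largest achievable acceptance probability. We use the following published result.

**Theorem A.4 (Aaronson et al., 2014, Theorem 6 and the accompanying protocol).** There is a constant $\delta>0$ and a reduction, running in time $2^{\tilde O(\sqrt n)}$, from 3SAT instances of size $n$ to free games of size $2^{\tilde O(\sqrt n)}$. The game has value $1$ if the formula is satisfiable, and value at most $1-\delta$ otherwise.

Let $G^{[m]}$ be the game obtained by drawing $m$ independent questions for each player, treating repeats as distinct questions. The next lemma is a version of the subsampling theorems of Alon et al. (2003), Barak et al. (2011) and Aaronson et al. (2014). It is proved in Appendix B.4.

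**Lemma A.5 (Subsampling).** If each question has a nonempty list of at most $K$ permitted answers, then
$$\mathbb E\,\omega(G^{[m]})\le\omega(G)+O\bigl(\sqrt{\log(2K)}\,m^{-1/4}\bigr).$$

The reduction gives each answer a small chance of being slightly harmful. A perfect strategy lets an agent reuse a few answers, which it can test cheaply. If the game is far from having one, the agent must keep using answers that it has not tested.

**Construction.** We may assume that $\epsilon<1/4$ and that $n$ is large. Apply Theorem A.4, and subsample $k=n^2$ questions per player to obtain a game $G$. A satisfiable formula gives $\omega(G)=1$. For an unsatisfiable one, Lemma A.5 gives $\mathbb E\,\omega(G)\le1-\delta/2$. In that case $\omega(G)\le1-\delta/4$ with probability at least $\delta/4$.

Set $T=\lceil n^{6/\epsilon}\rceil$ and $m=\lceil\log^3n\rceil$. Choose $q$ and $g$ to be powers of $1/2$ with
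$$q=\Theta\bigl(T^{(2\zeta-1)/3-\epsilon}\bigr),\qquad1/80<g\sqrt{qT}\le1/40.$$

A *label* is a question of either player together with an answer to it. Embed the labels in $\mathbb F_2^d$, where $d=\tilde O(\sqrt n)$. The hypothesis $\theta$ is a uniformly random affine map from $\mathbb F_2^d$ to $\mathbb F_2^{\log_2(1/q)}$, whose elements we number $0,\dots,1/q-1$. Its values are uniform and pairwise independent. For a label $y$ and a bit $c$, call $(y,c)$ *faulty* if $\theta(y)=c$. The one-step MDP is as follows.

- The state consists of $m$ independent uniform questions for each player.
- An action assigns an answer and a bit to each of these $2m$ positions. It is *legal* if $G$ accepts all $m^2$ cross pairs.
- An illegal action pays $0$. A legal action has a Bernoulli reward with mean $1/2-gf$, where $f$ is the fraction of faulty positions.

The tables have size $2^{\tilde O(\sqrt n)}$, so $\log L\le T^\epsilon$. If some state has no legal action, then $\omega(G)<1$ and we reject the formula. Otherwise $V_\theta^\star=1/2$ for all $\theta$, since each label has a bit that is not faulty.

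**Completeness.** Suppose $\omega(G)=1$. Consider an agent that always answers according to one perfect strategy. During the first
$$T_0=\lceil32k^2g^{-2}\log(2kT)\rceil$$
episodes, it draws a fresh uniform bit $c_x$ for every question $x$.

The mean of $(-1)^{c_x}$ times the reward is $-g/(4k)$ if bit $0$ is faulty for the label used at $x$. It is $g/(4k)$ if bit $1$ is faulty. By Hoeffding's inequality, the empirical signs identify a nonfaulty bit for all $2k$ questions with probability at least $1-1/T$. The agent uses these bits in any remaining episodes.

Its regret is at most $gT_0+1$ under every hypothesis. Moreover, its regret is zero unless one of its $4k$ label-bit pairs is faulty. Hence
$$R^\star\le4kq(gT_0+1)=O\bigl(n^6q^{3/2}T^{1/2}\log T\bigr)=O\bigl(n^6T^{\zeta-3\epsilon/2}\log T\bigr)\le T^\zeta.$$

**Soundness.** Suppose $\omega(G)\le1-\delta/4$. Fix a deterministic agent and an episode $t$. Let $\mathbb P_\theta$ be the law of $\mathcal D_t$ under $\theta$, and let $\mathbb Q$ be its law when $g$ is replaced by $0$.

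For each fixed state and action, $\mathbb E_{\mu_0}f^2\le q$. Also $\mathrm{KL}(\mathrm{Ber}(\frac12)\|\mathrm{Ber}(\frac12-a))\le4a^2$ for $0\le a\le1/4$. The chain rule gives
$$\mathbb E_{\mu_0}\mathrm{KL}(\mathbb Q\|\mathbb P_\theta)\le4g^2qT.$$
Let $F$ be the discredited set of $\mu_t$ relative to $\mu_0$. Lemma A.1(iii) gives $\mathbb E\mu_0(F)\le96g^2qT\le1/16$. So $\mu_0(F)\le1/4$ with probability at least $3/4$. Condition on such a history.

Call a label $y$ *cleared* if $\mu_0(F\cap\{\theta(y)=c\})\ge q/2$ for some bit $c$. For that bit, the covariance of $\mathbf 1_F$ and $\mathbf 1\{\theta(y)=c\}$ is at least $q/4$. For fixed $c$, these indicators are uncorrelated across labels and have variance at most $q$. Since $\mathrm{Var}(\mathbf 1_F)\le1/4$, Bessel's inequality permits at most $4/q$ such labels per bit. Hence at most $8/q=\mathrm{poly}(n)$ labels are cleared. For every other label, each bit is faulty with posterior probability at least $q/8$.

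Restrict $G$ to the cleared labels and one arbitrary answer per question. The restricted game has value at most $1-\delta/4$. By Lemma A.5 and the choice of $m$, its subsample has expected value at most $1-\delta/8$.

The new state is exactly such a subsample. With probability at least $\delta/8$, every legal action in this state therefore uses a label that is not cleared. Every action then has posterior expected regret at least $gq/(16m)$. Summing over episodes,
$$R^\star\ge T\cdot\frac34\cdot\frac\delta8\cdot\frac{gq}{16m}=\Omega\bigl(T^{(1+\zeta)/3-\epsilon/2}/\log^3n\bigr).\tag{8}$$

**Deciding the Formula.** Suppose an agent as in the theorem exists. Simulate it $T^3$ times to estimate its Bayesian regret within $1$, with probability $1-o(1)$. Reject if it exceeds its time bound or if the estimate exceeds $T^{(1+\zeta)/3-\epsilon}+1$.

By completeness, a satisfiable formula is rejected with probability $o(1)$. By (8), an unsatisfiable one is rejected with probability at least $\delta/4-o(1)$. Repeating $O(1/\delta)$ times decides 3SAT with bounded error in time $2^{\tilde O(\sqrt n)}$, contradicting rETH. ∎

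## Appendix B. Missing Proofs in Appendix A

### B.1 Proof of Lemma A.1

(i) Factor $p-q=(\sqrt p-\sqrt q)(\sqrt p+\sqrt q)$ and use the Cauchy–Schwarz inequality. For the second claim, apply the first to $f-1/2$.

(ii) For the lower bound, form a hybrid law that draws the first $i-1$ entries from $\mathbb Q$ and entry $i$ from the conditional law of $\mathbb P$. On these $i$ entries, its distance to $\mathbb Q$ is $(\mathbb E_{\mathbb Q}h_i^2)^{1/2}$, and its distance to $\mathbb P$ is at most $h(\mathbb P,\mathbb Q)$. The triangle inequality gives the claim.

For the upper bound, work under $\mathbb Q$, and let $n$ be the length of the sequence. Let $Z_i$ be the square root of the likelihood ratio of the first $i$ entries. Then $Z_i^2$ is a supermartingale, and
$$\mathbb E[Z_i\mid\text{past}]=Z_{i-1}(1-h_i^2/2).$$
Let $\sigma$ be the first $i$ with $Z_i>2$, or $n$ if there is none. We have
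$$\mathbb E(Z_\sigma-1)^2\le a:=2(1-\mathbb EZ_\sigma)=\mathbb E\sum_{i\le\sigma}Z_{i-1}h_i^2\le2\,\mathbb E\sum_ih_i^2.$$
Since $z\le2(z-1)^2$ for $z\ge2$, we always have $Z_n\ge Z_\sigma-2(Z_\sigma-1)^2$. Therefore $h^2(\mathbb P,\mathbb Q)=2(1-\mathbb EZ_n)\le5a$.

(iii) For $\mu(\theta)>0$ and the posterior $\mu'$, Bayes' rule gives
$$h^2(\mathbb P_\theta,\mathbb P)=\mathbb E_{\mathbb P}\bigl(\sqrt{\mu'(\theta)/\mu(\theta)}-1\bigr)^2\ge\tfrac14\mathbb P(\theta\in F).$$
This proves the first inequality. For the second, the triangle inequality and convexity give
$$h^2(\mathbb P_\theta,\mathbb P)\le2h^2(\mathbb P_\theta,\mathbb Q)+2\,\mathbb E_{\theta'\sim\mu}h^2(\mathbb P_{\theta'},\mathbb Q).$$
Multiply by $w$ and average, using $w\ge1$ and $\mathbb E_\mu w\le2$. ∎

### B.2 Proof of Lemma A.2

Fix $\pi$, and let $\bar J=\mathbb E_\mu[w\,h^2(P_\theta^\pi,\bar P^\pi)]$. Lemma A.1 gives
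$$\bar J\le10B,\qquad B\le4U\bar J,\qquad J\le6\bar J.$$
The first claim follows.

Under $P_\mu^\pi$, the outcome of step $u$ has conditional law $\mathbb E_{\mu^u}P_\theta(x_u)$, where $\mu^u$ is the posterior before that step. By data processing, its squared distance to $\bar P(x_u)$ is at most $h^2(\mu^u,\mu)$.

The expectation of $h^2(\mu^u,\mu)$ is the squared distance between the joint law of $\theta$ and the partial trajectory and the product of their marginals. It is therefore at most $\mathbb E_\mu d_\theta^2\le J$. Lemma A.1(ii) gives $h^2(\bar P^\pi,P_\mu^\pi)\le10UJ$. By the triangle inequality,
$$\bar J\le2J+4h^2(\bar P^\pi,P_\mu^\pi)\le42UJ,$$
which proves the second claim.

For the third, let $M_u\in[0,1]$ be the expected total return given the history through step $u$, when the remaining steps follow $\pi$ in $\bar P$. For a history ending in $x_u$, set
$$f_{\theta,u}=\mathbb E_{\xi\sim P_\theta(x_u)}M_u-\mathbb E_{\xi\sim\bar P(x_u)}M_u.$$
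Telescoping gives $V_\theta^\pi-\bar V^\pi=\sum_u\mathbb E_{P_\theta^\pi}f_{\theta,u}$. Since $\mathbb E_\mu f_{\theta,u}=0$ at every history,
$$\mathbb E_\mu V_\theta^\pi-\bar V^\pi=\sum_u\mathbb E_\mu\bigl[\mathbb E_{P_\theta^\pi}f_{\theta,u}-\mathbb E_{\bar P^\pi}f_{\theta,u}\bigr].$$
By Lemma A.1(i), $|f_{\theta,u}|\le h(P_\theta(x_u),\bar P(x_u))$. By Lemma A.1(ii), its $L^2$ norm under either trajectory law is at most $2h(P_\theta^\pi,\bar P^\pi)$. Applying Lemma A.1(i) once more bounds each bracket in absolute value by $4h^2(P_\theta^\pi,\bar P^\pi)$. The total is at most $4U\bar J\le40UB$. ∎

### B.3 Proof of Lemma A.3

It suffices to consider a deterministic agent run under the prior $\mu$. Let $F_t$ be the discredited set of its posterior before episode $t$. The functions $J$ and $\Delta$ remain those of $\mu$. Let $\sigma$ be the first $t$ at which
$$t=T,\qquad\text{or}\qquad|F_t|_w>\kappa,\qquad\text{or}\qquad\sum_{i\le t}J(\pi_i)>\kappa/480.$$
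Each condition is determined before episode $t$. We also stop at any history that is impossible under $\mu$.

Let $\mathbb P_\theta$ be the law of the first $\sigma$ trajectories, padded with dummy symbols. Let $\mathbb Q$ be the corresponding law when trajectory $i$ is drawn from $P_\mu^{\pi_i}$. Lemma A.1(ii) gives
$$\mathbb E_\mu[w\,h^2(\mathbb P_\theta,\mathbb Q)]\le10\,\mathbb E_{\mathbb Q}\sum_{i<\sigma}J(\pi_i)\le\kappa/48.$$
By Lemma A.1(iii), $\mathbb E|F_\sigma|_w\le\kappa/2$. With probability at least $1/2$, we therefore have $|F_t|_w\le\kappa$ for all $t\le\sigma$.

On this event, the posterior expected regret of every episode $t\le\min\{\sigma,T-1\}$ is at least
$$\tfrac14\mathbb E_\mu[\mathbf 1_{F_t^c}\Delta_\theta(\pi_t)]\ge\tfrac18\Delta(\pi_t)\ge\tfrac18\bigl(\lambda J(\pi_t)+\varepsilon\bigr).$$
The first or third stopping condition must hold, so these terms sum to at least $\frac18\min\{\varepsilon T,\lambda\kappa/480\}$. Posterior expected regrets are always nonnegative, and taking expectations proves the lemma. ∎

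### B.4 Proof of Lemma A.5

It suffices to subsample one player's questions and then repeat the argument for the other player. We use Hoeffding's maximal inequality: the expected maximum of $A$ centered averages, each of $j$ independent $[0,1]$-valued variables, is at most $\sqrt{\log A/(2j)}$.

For a strategy $\tau$ of the second player, let $F_\tau(x)$ be the acceptance probability of the first player's best answer to $x$. Then $\mathbb E_xF_\tau(x)\le\omega(G)$.

Given the sampled questions $x_1,\dots,x_m$, fix optimal answers for the first player. Draw $j=\lceil\sqrt m\rceil$ independent uniform positions. Let $\tau$ be the second player's best response to the answers in those positions, with a fixed rule for ties.

Apply the maximal inequality separately for each question of the second player. It shows that $\tau$ loses at most $\sqrt{\log K/(2j)}$ in expectation against the best response to all $m$ answers. Thus the expected value of the sampled game is at most
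$$\mathbb E\,\frac1m\sum_{i=1}^mF_\tau(x_i)+\sqrt{\frac{\log K}{2j}}.$$
Now condition on the selected positions and their questions. The strategy $\tau$ ranges over at most $K^j$ fixed candidates, while the other questions remain independent and uniform. The first term is therefore at most
$$\omega(G)+\frac jm+\sqrt{\frac{j\log K}{2m}}.$$
Substituting $j=\lceil\sqrt m\rceil$ completes the proof. ∎
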